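\documentclass{article}
\usepackage{amssymb,amsthm,amsmath,a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Exposed Nodes Can Increase Throughput in Large Linear CSMA Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Exposed nodes in a CSMA network are usually counted as wasted capacity. We show that creating them on purpose can increase the throughput. We consider an infinite line of saturated nodes with nearest-neighbor traffic, perfect capture, interference range $\eta\ge1$ and activation rate $\sigma$, and we replace the sensing range by an arbitrary finite set of sensed distances. Let $L=\eta+2$. The supremum of the throughput over all such sets equals $\sigma/((1+\sigma)L)$ if and only if $\sigma\ge L$. For $\sigma\le L$ and $s=\sigma L$ large, the best sensing range loses a fraction of order $1/\ln s$ of the capacity, whereas the best sensing set loses a fraction of order $s^{-1/2}$. If only distances below $RL$ can be sensed, with $1<R<3$ fixed, the smallest loss is of order $(s^{R-1}\ln s)^{-1/(R+1)}$. The order $s^{-1/2}$ is reached at $R=3$.
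\end{abstract}

\section{Introduction}

Under carrier sense multiple-access (CSMA), a node postpones its transmission while it hears certain other nodes transmit. The choice of these nodes can go wrong in two ways. A \emph{hidden} node is not heard although it disturbs the receiver \cite{ToKl75}. An \emph{exposed} node is heard although it does not.

Van de Ven, Janssen and van Leeuwaarden \cite{VJL10,VJL14} weighed these two effects on an infinite line, using the hard-core model of Boorstyn and Kershenbaum \cite{BoKe80}. In their model a node senses everything within distance $\beta$. They proved that, for interference range $\eta$, the optimal $\beta$ moves from $\eta-1$ to $\eta+1$ as the activation rate crosses a narrow interval. At $\beta=\eta+1$ there are no hidden nodes left. A further increase only adds exposed nodes, and it always lowers the throughput.

We ask whether this last conclusion is a property of exposed nodes, or only of the decision to sense an \emph{interval} of distances. If a node may defer to any finite set of distances, the same for all nodes, what is the best throughput, and how far must a node listen to get it?

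Intervals turn out to be far from optimal when nodes are aggressive. A transmission that starts in an awkward position leaves a stretch of the line that is too short for anyone else to use. Well-chosen exposed nodes forbid such positions. We determine the optimal throughput exactly above a sharp threshold for the activation rate. Below the threshold we determine the order of the smallest capacity loss, as a function of how far nodes can listen, when the total activation rate within an interference range is large. The upper bounds on the throughput in these two results also cover sensing sets that allow collisions.

That restraint can pay at high load is known from cellular networks, where fixed channel allocation can outperform dynamic allocation; see Kelly \cite{Ke91}. Jordan and Khan \cite{JoKh94} proposed that the best restriction of the state space moves from maximum packing to fixed allocation as the load grows. Our periodic sensing sets imitate fixed allocation, although they single out no node. Admission control in multihop radio networks is studied in \cite{BWE93}, and bounds for dynamic channel assignment are given in \cite{WhBo98}. For CSMA, hidden-node-free designs are studied in \cite{ChChLi09}, node-dependent activation rates on the line in \cite{VLDJ10}, and the throughput for given sensing and interference graphs in \cite{SuLiZh26}. Bounding hard-core densities through linear constraints on local probabilities is the idea of the occupancy method \cite{DaKa25}; we apply it to the gaps between active nodes. We are not aware of earlier work that optimizes over sensing sets.

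The paper is organized as follows. Section~\ref{sec:model} describes the model and Section~\ref{sec:main} states the results. Section~\ref{sec:gaps} develops inequalities for the gaps. Section~\ref{sec:disc} makes a comparison with centralized control and lists what remains open. Section~\ref{sec:proofs} contains the proofs of the theorems.

\section{Model description}\label{sec:model}

Apart from the sensing rule, the model is that of \cite{VJL10}. Saturated nodes are placed at consecutive integers. An inactive node attempts to transmit at rate $\sigma>0$, to its right neighbor with probability $\psi$ and to its left neighbor otherwise. Transmission times are exponential with mean one. A transmission is successful if, when it starts, no node within distance $\eta$ of the receiver is already active (\emph{perfect capture}). Throughout, $\eta\ge1$ is an integer and
\[
L=\eta+2,\qquad s=\sigma L .
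\]

A \emph{sensing set} is a finite set $S$ of positive integers. An attempt of node $v$ is blocked if a node $v'$ with $|v-v'|\in S$ is active. Sensing range $\beta$ is the case $S=\{1,\dots,\beta\}$. We write $A=\{1,2,\dots\}\setminus S$ for the set of \emph{allowed} distances, and $B$ for a positive integer larger than all elements of $S$. We call $S$ \emph{collision-free} if it contains $\{1,\dots,L-1\}$. A node sensed at distance $L$ or more is exposed, whichever neighbor is the receiver.

A state $\omega$ is feasible if all distances between its active nodes lie in $A$. On a finite line the stationary probability of a feasible state is proportional to its weight $\prod_v\sigma^{\omega_v}$ \cite{BoKe80}. Let $Z_i$ be the total weight of the feasible states on $i$ consecutive nodes. The transfer matrix on feasible words of length $B$ is primitive, since every word communicates with the all-zero word, which can follow itself. The Perron--Frobenius theorem therefore gives
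\begin{equation}\label{eq:PF}
Z_i\sim c\lambda^i,\qquad i\to\infty,
\end{equation}
with $c>0$ and $\lambda=\lambda(S,\sigma)>1$. It also shows that, as both ends of the line recede, the stationary law converges locally to an ergodic law $\mathbb P$ on $\{0,1\}^{\mathbb Z}$ that is invariant under translations and reflections. The \emph{throughput} $\theta(S)$ is the limit of the rate of successful transmissions of node $0$.

A \emph{gap} is the distance between two consecutive active nodes. For positive integers $a_1,\dots,a_k$ with sum $m$, let
\[
q(a_1,\dots,a_k)=\mathbb P\big(\text{the active nodes in $\{0,\dots,m\}$ are exactly } 0,\,a_1,\,a_1+a_2,\dots,m\big).
\]
Translation invariance gives
\begin{equation}\label{eq:norm}
\sum_d d\,q(d)=1,\qquad \sum_b q(a,b)=\sum_b q(b,a)=q(a).
\end{equation}
Call an active node \emph{good} if the gap to its left is at least $\eta$ and the gap to its right is at least $L$.

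\begin{proposition}\label{pro:theta}
For every sensing set,
\begin{equation}\label{eq:theta}
\theta(S)=\mathbb P(\text{node $0$ is good})=\sum_{a\ge\eta,\ b\ge L}q(a,b).
\end{equation}
If $S$ is collision-free and $A$ is closed under addition, then
\begin{equation}\label{eq:renewal}
\sigma\sum_{a\in A}\lambda^{-a}=1,\qquad \frac1{\theta(S)}=\sigma\sum_{a\in A}a\lambda^{-a}.
\end{equation}
\end{proposition}

\begin{proof}
An attempt from node $0$ to node $1$ succeeds exactly when activating node $0$ gives a feasible state in which it is the only active node in $\{1-\eta,\dots,1+\eta\}$. Activation multiplies the weight by $\sigma$. Successes to the right thus occur at limiting rate $\psi\,\mathbb P(0\text{ is good})$. By reflection, successes to the left occur at rate $(1-\psi)\,\mathbb P(0\text{ is good})$.

If $A$ is closed under addition, a state is feasible exactly when all its gaps lie in $A$. Let $\sigma Y_n$ be the weight of the feasible states on $\{0,\dots,n\}$ in which $0$ is active. For collision-free $S$ every active node is good, so $\theta=\lim\sigma Y_n^2/Z_{2n+1}$. For $a\in A$ we have $q(a)=\lim\sigma^2Y_n^2/Z_{2n+a+1}=\theta\sigma\lambda^{-a}$. Now use $\sum_a q(a)=\theta$ and \eqref{eq:norm}.
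\end{proof}

Good nodes are at least $L$ apart, so $\theta(S)\le1/L$. We call $1/L$ the \emph{capacity} and
\[
\delta(S)=1-L\theta(S)
\]
the \emph{loss}. Our benchmark is the sensing range $\eta+1$, whose throughput is
\begin{equation}\label{eq:range}
\rho=\frac{\mu}{1+L\mu},\qquad\text{where }\mu>0\text{ solves }\mu(1+\mu)^{L-1}=\sigma .
\end{equation}
By \cite[Theorems 1 and 2(i)]{VJL10}, this is the best of all sensing ranges when
\begin{equation}\label{eq:VJL}
\sigma\ge\kappa(1+\kappa)^{L-1},\qquad \kappa=\frac{\sqrt5-1}{2(L-1)} .
\end{equation}

\section{Main results}\label{sec:main}

Let $\theta^*=\sup_S\theta(S)$, the supremum over all sensing sets for given $\eta$ and $\sigma$. Suppose for a moment that only every $L$th node were switched on. These nodes would work independently, and the average throughput per node would be $\sigma/((1+\sigma)L)$. Our first result says exactly when this value is optimal.

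\begin{theorem}\label{thm:exact}
For every $\eta\ge1$,
\[
\theta^*=\frac{\sigma}{(1+\sigma)L}\quad\text{if }\sigma\ge L,
\qquad\qquad
\theta^*>\frac{\sigma}{(1+\sigma)L}\quad\text{if }\sigma<L .
\]
For $\sigma\ge L$ the supremum is approached, as $K\to\infty$, by sensing all distances below $KL$ that are not multiples of $L$.
\end{theorem}

The gain over a sensing range can be large in terms of the activation rate. At $\sigma=L$ we have $\theta^*=1/(L+1)$. By \eqref{eq:range}, the range $\eta+1$ needs $\sigma=2^{L-1}$ for this throughput. For $\eta=8$ the two rates are $10$ and $512$.

We next consider $\sigma\le L$, and we limit how far a node can listen. For $1<R\le\infty$ define the smallest loss at \emph{reach} $R$ as
\[
\delta_R=\inf\{\delta(S): d<RL\text{ for all }d\in S\},
\]
so that $\delta_\infty=1-L\theta^*$.

\begin{theorem}\label{thm:reach}
Fix $R$ and let $s=\sigma L\to\infty$, where $\sigma$ and $L$ may vary in any way subject to $\sigma\le L$.

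\noindent{\rm(i)} If $1<R<3$, then $\delta_R=\Theta(\varepsilon)$, where
\begin{equation}\label{eq:eps}
\varepsilon=\big(s^{R-1}\ln s\big)^{-1/(R+1)} .
\end{equation}
{\rm(ii)} If $1<R\le2$, then more precisely
\[
\delta_R\sim\frac{R+1}{2R}\,\big(R(R^2-1)\big)^{1/(R+1)}\,\varepsilon .
\]
{\rm(iii)} If $3\le R\le\infty$, then
\[
\frac1{4\sqrt s}\le\delta_R\le\frac{2+o(1)}{\sqrt s}.
\]
If also $\sigma/L\to0$, the constant $1/4$ can be replaced by $\sqrt2-o(1)$.
\end{theorem}

In this regime \eqref{eq:VJL} holds, and \eqref{eq:range} gives $\mu\to0$ and $L\mu\sim\ln s$. So the best sensing range has loss $1/(1+L\mu)\sim1/\ln s$. Any fixed reach $R>1$ turns this logarithm into a power of $s$. The exponent grows with $R$ and stops growing at $R=3$.

The sets that achieve these orders are simple. For $R\le2$ a node senses all distances within its reach, except for a short window that starts at $L$. For $2<R\le3$ a second window, about twice as wide, starts at $2L$. Narrow windows pack the transmissions tightly. On the other hand, they offer few positions, so that gaps too long to be sensed become more likely. Balancing these two effects gives \eqref{eq:eps}. From $R=3$ on, the long gaps matter less than the time it takes to replace a transmission that has ended.

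\subsection{When exposed nodes start to help}

Let $\mu_c$ be the positive root of $L(L-1)x^2-2x-2=0$, and put
\[
\sigma_-=\mu_c(1+\mu_c)^{L-1},\qquad \sigma_+=\frac{\sigma_-}{1-\mu_c(1+\mu_c)^{-L}} .
\]

\begin{theorem}\label{thm:onset}
{\rm(i)} If $\sigma\le 2\ln2/(\eta+1)$, then $\theta(S)\le\rho$ for every collision-free $S$.

\noindent{\rm(ii)} If $\sigma\le\sigma_-$, then $\theta(S)\le\rho$ for every collision-free $S\subseteq\{1,\dots,2L-1\}$.

\noindent{\rm(iii)} If $\sigma\ge\sigma_+$, then $S=\{1,\dots,L-1\}\cup\{2L-1\}$ has strictly larger throughput than every sensing range.
\end{theorem}

Since $\mu_c\sim\sqrt2/L$ as $L\to\infty$, we have
\[
\sigma_\pm\sim\frac{\sqrt2\,{\rm e}^{\sqrt2}}{L},\qquad \sigma_+-\sigma_-\sim\frac2{L^2}.
\]
The threshold interval of \cite{VJL10}, where hidden nodes cease to pay, lies near $\tau{\rm e}^\tau/L$ with $\tau=(\sqrt5-1)/2$. For collision-free sets of reach $2$ it is thus followed by a second narrow interval, with $\sqrt2$ in the place of $\tau$, where exposed nodes begin to pay. The distance $2L-1$ in (iii) is the longest gap into which no further transmission fits.

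\section{Gap inequalities}\label{sec:gaps}

The results in this section hold for all sensing sets, collision-free or not. We start with three comparisons of weights.

\begin{proposition}\label{pro:compare}
For all positive integers $a,b,a_1,\dots,a_k$ and all $d\ge B$,
\begin{align}
q(a,b)&\le\sigma q(a+b),\label{eq:delete}\\
q(a)&\le\lambda^{d-a}q(d),\label{eq:stretch}\\
q(a_1,\dots,a_k)&\le\sigma^{k+1}\lambda^{B-(a_1+\dots+a_k)}.\label{eq:pattern}
\end{align}
\end{proposition}

\begin{proof}
Let $m=a_1+\dots+a_k$. Write $q(a_1,\dots,a_k)=\lim_n W_n(a_1,\dots,a_k)/Z_{2n+m+1}$, where $W_n$ is the weight of the feasible states on $\{-n,\dots,m+n\}$ that show the given pattern.

Deactivating the middle node preserves feasibility, so $W_n(a,b)\le\sigma W_n(a+b)$. Changing a gap to length $d\ge B$, by shifting everything to its right, also preserves feasibility, so $W_n(a)\le W_n(d)$. Finally, $W_n(a_1,\dots,a_k)\le\sigma^{k+1}Z_n^2\le\sigma^{k+1}Z_{2n+B}$. The three claims follow from \eqref{eq:PF}.
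\end{proof}

We now split the loss into two parts. For a gap $d$, let $r(d)\in\{0,\dots,L-1\}$ be its residue modulo $L$, and let $\ell(d)=(\lfloor d/L\rfloor-1)^+$ be the number of further transmissions for which it has room. Then $d=L\mathbf 1_{\{d\ge L\}}+L\ell(d)+r(d)$. Put
\[
E=\sum_d\ell(d)q(d),\qquad \theta_j=\sum_{a\ge\eta,\ r(a)=j}\ \sum_{b\ge L}q(a,b),
\]
so that $\theta=\sum_j\theta_j$. By \eqref{eq:norm} and \eqref{eq:theta}, we have $\theta\le\sum_{d\ge L}q(d)$ and $\theta_j\le\sum_{r(d)=j}q(d)$. Hence
\begin{equation}\label{eq:split}
\delta\ge LE+\sum_{j=0}^{L-1}j\theta_j
\qquad\text{and}\qquad
\delta\ge\sum_{d\ge L}(d-L)q(d),
\end{equation}
with equality in both when $S$ is collision-free.

\begin{proposition}\label{pro:bound}
If $0\le x\le\eta$ and $\sum_{j\ge0}(x-j)^+\le L/\sigma$, then $\theta(S)\le1/(L+x)$ for every $S$.
\end{proposition}

\begin{proof}
Let $0\le j<\eta$. Then $a\ge\eta$ and $r(a)=j$ force $a\ge L$. A given $d$ can be written as $a+b$ with $a,b\ge L$ and $r(a)=j$ in at most $\ell(d)$ ways. So \eqref{eq:delete} gives $\theta_j\le\sigma E$. By \eqref{eq:split},
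\[
1-L\theta\ \ge\ LE+x\theta-\sum_{j}(x-j)^+\theta_j\ \ge\ x\theta+E\Big(L-\sigma\sum_{j\ge0}(x-j)^+\Big)\ \ge\ x\theta .\qedhere
\]
\end{proof}

To check the hypothesis we shall use that, by convexity,
\begin{equation}\label{eq:convex}
\sum_{j\ge0}(x-j)^+\le\int_{-1/2}^\infty(x-t)^+\,{\rm d}t=\tfrac12\big(x+\tfrac12\big)^2 .
\end{equation}
The last result of this section shows that a small loss forces long runs of nearly minimal gaps.

\begin{proposition}\label{pro:runs}
For $k\ge1$ and $0<M\le\eta$, let $\mathcal A_{k,M}$ be the set of $(a_1,\dots,a_k)$ with all $a_i\ge L$ and $\sum_i(a_i-L)<M$. Then
\[
\sum_{\mathcal A_{k,M}}q(a_1,\dots,a_k)\ge\theta-\frac{k\delta}{M}.
\]
\end{proposition}

\begin{proof}
Condition on node $0$ being good. The spacings between successive good nodes then form a stationary sequence with mean $1/\theta$, by Kac's formula, and each is at least $L$. The sum of the first $k$ spacings exceeds $kL$ by a nonnegative amount with mean $k\delta/\theta$. By Markov's inequality this excess is less than $M$ with probability at least $1-k\delta/(\theta M)$. Two good nodes with an active node between them are at least $L+\eta$ apart. So when the excess is less than $M\le\eta$, each of the $k$ spacings is a single gap.
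\end{proof}

\section{Discussion and outlook}\label{sec:disc}

A sensing set is a static rule that gives all nodes of the infinite line the same throughput. It does require that a node can tell at which distances others are active, for instance from packet headers. Measuring only the total received power is in general not enough.

\subsection{Comparison with centralized control}

One might hope to improve on the order $s^{-1/2}$ with a controller that sees the whole network and decides which attempts to admit. If the controller has to avoid collisions, this is not possible.

\begin{proposition}\label{pro:central}
Consider a ring of $N\ge2L$ nodes. Active nodes deactivate at rate $1$. Inactive nodes activate at rates in $[0,\sigma]$ that depend arbitrarily on the current state, subject to active nodes staying at least $L$ apart. If $1/L\le\sigma\le L$, the stationary fraction $\theta$ of active nodes satisfies $1-L\theta\ge1/(4\sqrt s)$.
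\end{proposition}

\begin{proof}
Let $Nq(d)$ be the expected number of gaps of length $d$, so that $\sum_d q(d)=\theta$ and $\sum_d d\,q(d)\le1$. Let $Q=\sum_{d\ge2L}q(d)$. A gap of length $a\in[L,2L)$ disappears at rate $2$. It can only be created by an activation at distance $a$ from an end of a gap of length at least $2L$. In stationarity, therefore, $2q(a)\le2\sigma Q$. For $0\le x\le L$ we get
\[
1-(L+x)\theta\ge\sum_d(d-L-x)q(d)\ge Q\Big(L-x-\sigma\sum_{j\ge0}(x-j)^+\Big).
\]
Take $x=L/(3\sqrt s)$. Since $1\le\sqrt s\le L$, we have $x\le L/3$ and $x+\frac12\le5L/(6\sqrt s)$. By \eqref{eq:convex},
\begin{equation}\label{eq:xchoice}
\sigma\sum_{j\ge0}(x-j)^+\le\tfrac{25}{72}L\le L-x .
\end{equation}
Hence $\theta\le1/(L+x)$, and $1-L\theta\ge1/(3\sqrt s+1)\ge1/(4\sqrt s)$.
\end{proof}

In the regime of Theorem~\ref{thm:reach}, a sensing set of reach $3$ thus has a loss within a constant factor of that of the best such controller.

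\subsection{Future work}

We have not determined the leading constant of $\delta_R$ for $R>2$, nor the exact value of $\theta^*$ for $\sigma<L$. For collision-free sets of unlimited reach, Theorem~\ref{thm:onset} only places the first gain from exposed nodes between $2\ln2/(\eta+1)$ and $\sigma_+$. Finally, all results concern long-run throughput. A nearly periodic pattern of transmissions may persist for a long time, and its effect on delay deserves a separate study.

\section{Remaining proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:exact}}

\paragraph{The case $\sigma\ge L$.}
Proposition~\ref{pro:bound} with $x=L/\sigma\le1$ gives $\theta^*\le\sigma/((1+\sigma)L)$. For the sensing set in the theorem, $A=\{L,2L,\dots\}\cup\{d\ge KL\}$ is closed under addition, so \eqref{eq:renewal} applies. As $K\to\infty$, $\lambda$ decreases to the solution $(1+\sigma)^{1/L}$ of $\sigma\sum_{k\ge1}\lambda^{-kL}=1$. By dominated convergence,
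\[
\frac1\theta\to\sigma\sum_{k\ge1}kL(1+\sigma)^{-k}=\frac{(1+\sigma)L}{\sigma}.
\]

\paragraph{The case $\sigma<L$.}
We let the periodic pattern slip by one node, but only rarely. Take $B=KL$ and
\[
A=\{d\ge L: r(d)\in\{0,1\}\}\cup\{d\ge B\}.
\]
The sensing set is collision-free. Although $A$ is not closed under addition, adding a positive multiple of $L$ to an element of $A\cup\{0\}$ gives an element of $A$. We fix $\sigma$ and $L$ and let $K\to\infty$. Write $p_k=q(kL+1)$. Then $\theta_1=\sum_{k\ge1}p_k$, which is positive by \eqref{eq:stretch}.

We first show that $\xi=(1+\sigma)\lambda^{-L}$ satisfies
\begin{equation}\label{eq:xi}
\xi\le1,\qquad\xi\to1 .
\end{equation}
Every subset of $L\mathbb Z$ is feasible, so $\lambda^L\ge1+\sigma$. In a feasible state on $B$ nodes, all distances have residue $0$ or $1$. As $L\ge3$, at most one gap has residue $1$. So for some node $t$ the active nodes lie in
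\[
\{t,\,t-L,\,t-2L,\dots\}\cup\{t+L+1,\,t+2L+1,\dots\},
\]
a set that contains at most $K$ of the $B$ nodes. Since $Z_i$ is submultiplicative, $\lambda^{KL}\le Z_B\le KL(1+\sigma)^K$. This proves \eqref{eq:xi}.

Next we need two converses of \eqref{eq:delete}. For $j,k\ge1$ and $b\in A$,
\begin{align}
q(jL,kL)&=\sigma q((j+k)L),\label{eq:ins0}\\
q(jL,b)&\ge\sigma\xi^jq(jL+b).\label{eq:ins1}
\end{align}
For \eqref{eq:ins0}, note that node $jL$ can always be activated in a gap from $0$ to $(j+k)L$.

For \eqref{eq:ins1}, take a feasible state on a finite line in which $0$ and $m=jL+b$ are consecutive active nodes. Lengthen the line by $jL$, and move every active node $v>m$ to $v+jL$. Then activate node $jL$ and an arbitrary subset of $\{m+L,\dots,m+jL\}$. The distance from $jL$ to $v+jL$ is the old distance from $0$ to $v$. Every other distance is a nonnegative multiple of $L$ plus either $0$, $b$ or an old distance. So the new states are feasible. Their total weight is $\sigma(1+\sigma)^j$ times the old weight, and different old states give different new states. By \eqref{eq:PF} the longer line contributes a factor $\lambda^{-jL}$ in the limit, and \eqref{eq:ins1} follows.

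We use \eqref{eq:ins1} to show that long gaps are negligible. Summing over $j$ with $b=kL+1$ gives $p_k\ge\sigma\sum_{j\ge1}\xi^jp_{k+j}$. Thus $U_k=\sum_{i\ge k}\xi^ip_i$ satisfies $U_k\ge(1+\sigma)U_{k+1}$, and $U_1\le\theta_1$. For $K$ large it follows that
\begin{equation}\label{eq:tail}
p_k\le\xi^{-k}(1+\sigma)^{1-k}\theta_1\le(1+\sigma)(1+\sigma/2)^{-k}\theta_1,\qquad k\ge1 .
\end{equation}
By \eqref{eq:stretch}, $q(d)\le\lambda^{B+1-d}p_K$. As $\lambda\ge(1+\sigma)^{1/L}$, we obtain
\[
\sum_{d>B}d\,q(d)=O(Kp_K)=o(\theta_1).
\]
All gaps with residue at least $2$ are longer than $B$. They therefore contribute $o(\theta_1)$ both to $E$ and to $\sum_jj\theta_j$.

For $1\le j<k$, \eqref{eq:ins1} gives $\sigma p_k\le q(jL,(k-j)L+1)+\sigma k(1-\xi)p_k$. Together with \eqref{eq:ins0} this yields
\begin{align*}
\sigma E&=\sigma\sum_{k\ge2}(k-1)\big(q(kL)+p_k\big)+o(\theta_1)\\
&\le\sum_{j\ge1}\sum_bq(jL,b)+\sigma(1-\xi)\sum_kk^2p_k+o(\theta_1)=\theta_0+o(\theta_1),
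\end{align*}
where the last step uses \eqref{eq:xi} and \eqref{eq:tail}. Since \eqref{eq:split} holds with equality and $\theta_0\le\theta-\theta_1$,
\[
1-L\theta=LE+\theta_1+o(\theta_1)\le\frac L\sigma\,\theta-\Big(\frac L\sigma-1-o(1)\Big)\theta_1 .
\]
As $\sigma<L$, the right-hand side is less than $L\theta/\sigma$ for $K$ large. This means that $\theta>\sigma/((1+\sigma)L)$.\qed

\subsection{Proof of Theorem~\ref{thm:reach}}

The assumption $\sigma\le L$ means that $L\ge\sqrt s$. We write $y=\lambda^L$. For $1<R<3$ we shall use that
\begin{equation}\label{eq:epsfacts}
\varepsilon L\ge\varepsilon\sqrt s\to\infty,\qquad \ln(\varepsilon s)\sim\frac{2\ln s}{R+1},\qquad \frac{s^{1-R}}{\ln s}=\varepsilon^{R+1},
\end{equation}
and that $\varepsilon$ tends to zero faster than any power of $1/\ln s$. The function
\[
\Phi(t)=\frac t2+\frac{R^2-1}{2t^R},\qquad t>0,
\]
is minimal at $t_*=(R(R^2-1))^{1/(R+1)}$, and $\Phi(t_*)$ is the constant in (ii).

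\paragraph{Upper bounds.}
Let $1<R\le3$ and $B=\lceil RL\rceil$. Let $w$ be a positive integer such that $u=w/L$ satisfies $u\ge s^{-1/2}$ and $u\ln s\to0$. The set
\[
A=\{L,\dots,L+w-1\}\cup\{2L,\dots,2L+2w-2\}\cup\{d\ge B\}
\]
is closed under addition, because $B\le3L$. Keeping only the first block in \eqref{eq:renewal} gives $1\ge\sigma w\lambda^{-L-w}=su\,y^{-1-u}$. Hence
\[
y\ge y_0:=(su)^{1/(1+u)}\sim su .
\]
Again by \eqref{eq:renewal},
\[
\delta\le\frac{1/\theta-L}{L}=\sum_{a\in A}\frac{a-L}{L}\,\sigma\lambda^{-a}.
\]
The weights $\sigma\lambda^{-a}$ decrease in $a$ and sum to one, so the first block contributes at most $(w-1)/(2L)$. The second block contributes at most $(1+2u)\,2w\sigma y_0^{-2}\sim2/(su)$. For the third we use $\lambda\ge\lambda_0:=y_0^{1/L}$. Here $\lambda_0\to1$ and $L(\lambda_0-1)\sim\ln(su)\to\infty$, so the contribution is at most
\[
\frac{\sigma\lambda_0^{1-B}}{\lambda_0-1}\Big(\frac{B-L}L+\frac1{L(\lambda_0-1)}\Big)\sim\frac{(R-1)s}{(su)^R\ln(su)} .
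\]
Altogether,
\[
\delta_R\le\frac{w-1}{2L}+(1+o(1))\Big(\frac2{su}+\frac{(R-1)s}{(su)^R\ln(su)}\Big).
\]
For $R=3$ we take $w=\lceil2L/\sqrt s\,\rceil$ and obtain $\delta_3\le(2+o(1))/\sqrt s$. Since $\delta_R$ is nonincreasing in $R$, this is the upper bound in (iii). For $R<3$ we take $w=\lceil t_*\varepsilon L\rceil$, and \eqref{eq:epsfacts} gives
\begin{equation}\label{eq:upper}
\delta_R\le(\Phi(t_*)+o(1))\,\varepsilon .
\end{equation}

\paragraph{Lower bound in (iii).}
The value $x=L/(3\sqrt s)$ is at most $L/3\le\eta$. By \eqref{eq:xchoice} it satisfies the hypothesis of Proposition~\ref{pro:bound}. Hence $\delta_\infty\ge x/(L+x)\ge1/(4\sqrt s)$. By \eqref{eq:convex} we may also take $x=L\sqrt{2/s}-\frac12$ once $s\ge18$. If $\sigma/L\to0$, then $L/\sqrt s\to\infty$, and this choice gives $x/(L+x)\sim\sqrt{2/s}$.

\paragraph{Lower bound in (i).}
Let $1<R<3$ and $B=\lceil RL\rceil\le3L$, and let $S$ attain $\delta_R$. We do not assume that $S$ is collision-free. By \eqref{eq:upper}, $\delta\le C\varepsilon$ for a constant $C=C(R)$, so $\theta\sim1/L$. For $1\le k\le\lceil\ln^2s\rceil$ and $s$ large, $M=4Ck\varepsilon L$ is at most $\eta$, and Proposition~\ref{pro:runs} gives
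\begin{equation}\label{eq:runs}
\sum_{\mathcal A_{k,M}}q(a_1,\dots,a_k)\ge\frac1{2L}.
\end{equation}

We first use this with $k=\lceil\ln^2s\rceil$ to bound $\lambda$. The set $\mathcal A_{k,M}$ has at most
\[
\binom{\lfloor M\rfloor+k}{k}\le\big({\rm e}(1+4C\varepsilon L)\big)^k\le(C'\varepsilon L)^k
\]
elements, for a constant $C'$. By \eqref{eq:pattern} each term in \eqref{eq:runs} is at most $\sigma^{k+1}y^{3-k}$. Hence $y^{k-3}\le2s(C'\varepsilon s)^k$. Since $s^{1/(k-3)}\to1$, we conclude that
\begin{equation}\label{eq:y}
y=O(\varepsilon s),\qquad \ln y\le\Big(\frac2{R+1}+o(1)\Big)\ln s,\qquad\lambda\to1 .
\end{equation}

Now let $h=\max_{a\ge L}q(a)$. By \eqref{eq:stretch}, $q(d)\ge\lambda^{L-d}h$ for $d\ge B$. Moreover,
\[
\sum_{d\ge B}\lambda^{L-d}\ge\frac{\lambda^{L-B}}{\ln\lambda}\ge\frac{Ly^{1-R}}{\lambda\ln y}.
\]
With $B-L\ge(R-1)L$ and \eqref{eq:y}, this gives
\begin{equation}\label{eq:long}
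\sum_{d\ge B}(d-L)q(d)\ge(1-o(1))\,\frac{R^2-1}2\,\frac{L^2h\,y^{1-R}}{\ln s}.
\end{equation}
The case $k=1$ of \eqref{eq:runs} shows that $(4C\varepsilon L+1)h\ge1/(2L)$, so $L^2h=\Omega(1/\varepsilon)$. By \eqref{eq:y} and \eqref{eq:epsfacts}, the right-hand side of \eqref{eq:long} is then $\Omega(\varepsilon^{-R}s^{1-R}/\ln s)=\Omega(\varepsilon)$. In view of \eqref{eq:split}, this proves (i).

\paragraph{Lower bound in (ii).}
Now let $R\le2$ and keep the same $S$, so that \eqref{eq:y} and \eqref{eq:long} hold. Put
\[
M=L/\ln^2s,\qquad D=A\cap[L,L+M),\qquad w=|D|,\qquad u=w/L .
\]
For $s$ large, $M\le\eta$ and $L+M\le B$. Proposition~\ref{pro:runs} gives
\begin{equation}\label{eq:runsD}
\sum_{D^k}q(a_1,\dots,a_k)\ge\frac{1-o(1)}L,\qquad 1\le k\le\lceil\ln^2s\rceil .
\end{equation}
In particular $w\ge1$. For $k=\lceil\ln^2s\rceil$, \eqref{eq:runsD} and \eqref{eq:pattern} give $y^k\le2sy^3(su)^k$. Since $y=O(s)$,
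\begin{equation}\label{eq:ysharp}
y\le(1+o(1))\,su .
\end{equation}

Consider next three consecutive gaps in $D$. Two active nodes on opposite sides of the middle gap are either its endpoints or at least $2L\ge B$ apart. So the middle gap can be changed to any other element of $D$ without affecting feasibility. As in Proposition~\ref{pro:compare}, it follows that
\[
q(a_1,a,a_3)=\lambda^{a_2-a}q(a_1,a_2,a_3),\qquad a,a_1,a_2,a_3\in D .
\]
By \eqref{eq:y}, $\lambda^M\to1$. Summing over $a_1,a_2,a_3$ and using \eqref{eq:runsD} with $k=3$, we get $wq(a)\ge(1-o(1))/L$, uniformly in $a\in D$. Consequently
\[
L^2h\ge\frac{1-o(1)}u,\qquad \sum_{a\in D}(a-L)q(a)\ge(1-o(1))\frac{w-1}{2L}.
\]
We insert these bounds, \eqref{eq:long} and \eqref{eq:ysharp} into the second inequality of \eqref{eq:split}. As $1/L=o(\varepsilon)$,
\[
\delta\ge(1-o(1))\Big(\frac u2+\frac{R^2-1}2\,\frac{s^{1-R}}{u^R\ln s}\Big)-o(\varepsilon)
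=(1-o(1))\,\varepsilon\,\Phi(u/\varepsilon)-o(\varepsilon).
\]
Since $\Phi(u/\varepsilon)\ge\Phi(t_*)$, this matches \eqref{eq:upper}.\qed

\subsection{Proof of Theorem~\ref{thm:onset}}

\paragraph{Part (i).}
Let $\mu$ and $\rho$ be as in \eqref{eq:range}, and put $\nu=1+\mu$. We have $\nu^{L-1}\le2$, since otherwise $\mu>\ln2/(L-1)$ and $\sigma=\mu\nu^{L-1}>2\ln2/(L-1)$. Define recursively
\[
\phi(d)=1-\rho d+\sigma\sum_{a=L}^{d-L}\phi(a),\qquad d\ge L .
\]
We claim that $z(d)=\phi(d)-\rho/\sigma$ satisfies $|z(d)|\le\rho/\sigma$ for all $d\ge L$.

On $\{L,\dots,2L-1\}$ the function $\phi$ decreases linearly from $\rho/\mu=\nu^{L-1}\rho/\sigma\le2\rho/\sigma$ to $(1-(L-1)\mu)\rho/\mu\ge0$. So the claim holds there. For $d\ge2L$ we have $z(d)-z(d-1)=\sigma z(d-L)$. This says that
\[
G(d)=z(d)+\mu\sum_{i=1}^{L-1}\nu^{i-1}z(d-i)
\]
satisfies $G(d)=\nu G(d-1)$. Furthermore,
\[
G(2L-1)=\nu^{L-1}\Big(1-\rho(2L-1)-\frac\rho\sigma\Big)+\rho\Big((L-1)\nu^{L-1}-\frac{\nu^{L-1}-1}\mu\Big)=0,
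\]
because $\rho(L+1/\mu)=1$ and $\sigma=\mu\nu^{L-1}$. So $G(d)=0$ for all $d\ge2L-1$. Since $\mu\sum_{i=1}^{L-1}\nu^{i-1}=\nu^{L-1}-1\le1$, the claim follows by induction.

Thus $\phi$ is nonnegative and bounded. For collision-free $S$, \eqref{eq:delete} gives $q(a)\le\sigma\sum_{d\ge a+L}q(d)$. Therefore
\[
\theta-\rho=\sum_{d\ge L}(1-\rho d)q(d)=\sum_{a\ge L}\phi(a)\Big(q(a)-\sigma\sum_{d\ge a+L}q(d)\Big)\le0 .
\]

\paragraph{Parts (ii) and (iii).}
For $x>0$ let
\[
H(x)=\sum_{a\ge L}(a-2L+1)(1+x)^{-a}=\frac{1-(L-1)x}{x^2(1+x)^{L-1}} .
\]
Then
\[
H'(x)=\frac{L(L-1)x^2-2x-2}{x^3(1+x)^L},
\]
so $H$ decreases strictly on $(0,\mu_c]$ and increases strictly on $[\mu_c,\infty)$.

Let $S\subseteq\{1,\dots,2L-1\}$ be collision-free. Then $A$ is closed under addition. The first equation in \eqref{eq:renewal} shows that $\lambda-1\le\mu$, with equality only for the range $\eta+1$. Both equations together give
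\begin{equation}\label{eq:H}
\frac1{\theta(S)}=2L-1+\sigma\sum_{a\in A}(a-2L+1)\lambda^{-a}\ge2L-1+\sigma H(\lambda-1),
\end{equation}
because the terms with $a\in S$ are nonpositive. Equality holds for the range $\eta+1$ and for the set in (iii).

If $\sigma\le\sigma_-$, then $\mu\le\mu_c$. Hence $H(\lambda-1)\ge H(\mu)$, and (ii) follows from \eqref{eq:H}.

For the set in (iii) and $\sigma\ge\sigma_+$,
\[
\sigma\sum_{a\in A}(1+\mu_c)^{-a}=\sigma\Big(\frac1{\sigma_-}-(1+\mu_c)^{1-2L}\Big)=\frac\sigma{\sigma_+}\ge1 .
\]
So $\mu_c\le\lambda-1<\mu$. Hence $H(\lambda-1)<H(\mu)$, which means that $\theta(S)>\rho$. Finally, $\mu_c>1/(L-1)>\kappa$, so \eqref{eq:VJL} holds and $\rho$ is the throughput of the best sensing range.\qed

\end{document}
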